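# The second-order term in the upper bound of likelihood ratio for regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a term bounded in probability, how large the likelihood ratio test statistic (LRTS) can be for a class of regression functions of VC-dimension $d$. For regular probability models with monotone likelihood ratio, including the one-parameter exponential families, the LRTS is at most $d\log n+(d-1)\log\log n+O_p(1)$, and this bound is attained. For Gaussian noise, the exact coefficient of $\log\log n$ is $d/2-1$ if $d\ge2$, and $-1/4$ if $d=1$. For models with unimodal likelihood, we also give a necessary and sufficient condition for a general bound of order $\log n$, with the best constant.

## 1 Introduction

In a regular parametric model the likelihood ratio test statistic (LRTS) is bounded in probability under the null hypothesis. Without identifiability it may diverge, as Hartigan (1985) found for normal mixtures. In regression by neural networks it can grow as fast as $\log n$ (Hagiwara et al. 2001, Fukumizu 2003). Fukumizu and Hagiwara (2003) proved a general upper bound of this order: for a function class of finite VC-dimension, and under conditions on the probability model, the LRTS exceeds $T\log n$ with probability at most $n^{-a}$, for some constants $T,a>0$.

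Later work has described the size of the LRTS up to constant factors in several settings. For Gaussian noise it is the supremum of an offset process of the kind studied by Liang et al. (2015), and Mourtada (2023) characterizes the logarithm of its exponential moment by metric quantities. For linear logistic regression with $d$ covariates, Chardon et al. (2026) bound its $(1-\delta)$-quantile by $d\log(en/d)+\log(1/\delta)$, and show that this order is right for $d\ge3$.

A critical value or a penalty, however, has to be correct up to an additive constant. Even the exact coefficient of $\log n$ does not decide whether the level of a test tends to zero or to one. The aim of this paper is to reach additive accuracy for the worst class of a given VC-dimension. It turns out that a term of order $\log\log n$ is needed, and that its coefficient depends on the probability model. To our knowledge this term has not been determined before.

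The main tool is a combinatorial lemma. In a family of VC-dimension $d$ that is closed under intersection, each member is the smallest one containing some $d$ or fewer of its points (see Helmbold et al. 1990). We show that an arbitrary VC family of small sets has this property with few exceptions. Together with the sampling argument of Clarkson and Shor (1989) and Gärtner and Welzl (2001), this replaces the function class by $O(n^d)$ monotone families with at most $d$ parameters each, at a bounded cost in log likelihood.

## 2 Main theorems

Let $U$ be an interval, and let $p(y|u)$, $u\in U$, be probability densities with respect to a $\sigma$-finite measure $\nu$ on a Borel subset of $\mathbb R$. We always assume that $p(y|u)$ is positive and continuous in $u$. Let $\mathcal F$ be a class of functions from a set $\mathcal X$ to $U$. The true function $\varphi_0$ takes values in a set $U_0\subset U$, and need not belong to $\mathcal F$. Given $\mathbf X_n=(X_1,\dots,X_n)$, the variables $Y_i\sim p(y|\varphi_0(X_i))$ are independent. The LRTS is

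$$\Lambda_n=\sup_{\varphi\in\mathcal F}\sum_{i=1}^n\log\frac{p(Y_i|\varphi(X_i))}{p(Y_i|\varphi_0(X_i))}.$$

By continuity the supremum may be restricted to a countable subclass. All probabilities are conditional on $\mathbf X_n$.

A *trace* of a family of sets on a set $Q$ is the intersection of a member with $Q$. The set $Q$ is *shattered* if all its subsets are traces, and the VC-dimension is the largest size of a shattered set. We write $\dim_{VC}\mathcal F$ for the VC-dimension of the subgraphs $\{(x,s):s\le\varphi(x)\}$. Throughout, $d\ge1$.

**Assumption (B)**

(B-I). For $v<u$, the ratio $p(y|u)/p(y|v)$ is nondecreasing in $y$.

(B-II). There is $c_0>0$ such that the following holds for each $u_0\in U_0$. The interval $[u_0-c_0,u_0+c_0]$ lies in $U$, and for $u,v$ in this interval

$$|\log p(y|u)-\log p(y|v)|\le A(y;u_0)|u-v|,\qquad\text{where }E_{u_0}e^{c_0A(Y;u_0)}\le2.$$

Moreover, for all $u\in U$,

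$$\int\sqrt{p(y|u)p(y|u_0)}\,d\nu\le1-c_0\min\{(u-u_0)^2,1\}.$$

**Theorem 1.** *Suppose that Assumption (B) holds and $\dim_{VC}\mathcal F\le d$. There is a constant $C$, depending only on $d$ and $c_0$, such that*

$$\mathrm{Prob}\big(\Lambda_n>d\log n+(d-1)\log\log n+x\big)\le C(e^{-x}+n^{-2})$$

*for all $n\ge3$, all $\mathbf X_n$ and all $x\ge0$.*

Assumption (B) holds for Gaussian and Laplace noise with $U_0=\mathbb R$. It also holds for every nondegenerate exponential family $p(y|u)=e^{uy-\psi(u)}$, with the sufficient statistic taken as the response, when $U_0$ is compact in the interior of $U$. Indeed, one can take $A=|y|+\text{const}$. The negative logarithm of the integral in (B-II) is $\frac12\psi(u)+\frac12\psi(u_0)-\psi(\frac{u+u_0}2)$, which increases as $u$ moves away from $u_0$ and is locally of order $(u-u_0)^2$. Thus binary, Poisson and exponential regression are covered, with no growth condition on $\psi$ and no bound on $\mathcal F$.

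For Gaussian noise the second term is smaller. Put

$$\gamma_1=-\tfrac14,\qquad \gamma_d=\tfrac d2-1\quad(d\ge2).$$

**Theorem 2.** *If $p(y|u)$ is the density of $N(u,1)$ and $U=U_0=\mathbb R$, then Theorem 1 holds with $\gamma_d$ in place of $d-1$.*

Both bounds are attained.

**Theorem 3.** *Let $\gamma=\gamma_d$ for Gaussian noise, and let $\gamma=d-1$ for Laplace noise and for the exponential distribution. In each case there are a constant $C$ and a class $\mathcal F$ on $\mathbb N$, with $\dim_{VC}\mathcal F\le d$ and containing a constant true function $\varphi_0$, such that for $X_i=i$ and every $x\ge0$,*

$$\limsup_{n\to\infty}\mathrm{Prob}\big(\Lambda_n\le d\log n+\gamma\log\log n-x\big)\le Ce^{-x}.$$

*Hence $\Lambda_n=d\log n+\gamma\log\log n+O_p(1)$ for this class.*

For Gaussian noise and $d\ge2$, the worst value of $2\Lambda_n$ therefore agrees, up to $O_p(1)$, with the maximum of $n^d$ independent chi-square variables with $d$ degrees of freedom. The test with critical value $d\log n$ has level tending to zero for every class if $d=1$, while its level can tend to one if $d\ge3$. These statements concern the worst class and design; a particular class may have a much smaller LRTS.

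Without (B-I), even the first term can change. Define

$$M=\sup_{u\in U}\log\frac{p(Y|u)}{p(Y|u_0)},\qquad G(t)=\sup_{u_0\in U_0}P_{u_0}(M>t),\qquad\theta=\liminf_{t\to\infty}\frac{-\log G(t)}t,$$

and let $\kappa=\max\{1,1/\theta\}\in[1,\infty]$.

**Theorem 4.** *Suppose that $u\mapsto p(y|u)$ is unimodal for each $y$, and that the laws in the model are not all equal.*

*(a) If $T>\kappa d$, there is $a>0$ such that $\mathrm{Prob}(\Lambda_n>T\log n)\le n^{-a}$ for all large $n$, uniformly over $\mathbf X_n$, $\varphi_0$ and classes with $\dim_{VC}\mathcal F\le d$.*

*(b) If $T<\kappa d$, this probability tends to one for some such class containing $\varphi_0$, along some sequence of sample sizes and designs.*

*(c) Assumption (A) of Fukumizu and Hagiwara (2003), with $U_0$ bounded, implies the hypotheses above and $\kappa=1$. In that case $\Lambda_n\le d\log n+3d\log\log n+O_p(1)$.*

Thus, among unimodal models, a general bound of order $\log n$ holds if and only if $\theta>0$. For Student noise with $k$ degrees of freedom, $\theta=k/(k+1)$, so the critical constant is $(1+1/k)d$. We do not claim that the coefficient $3d$ in (c) is optimal.

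## 3 Proof of the theorems

We use three standard facts about a family of VC-dimension at most $d$.

- The number of traces on a finite set $Q$ is at most the number of shattered subsets of $Q$, hence at most $(|Q|+1)^d$ (Pajor 1985).
- The dual family has VC-dimension less than $2^{d+1}$ (Assouad 1983).
- For any probability on a finite ground set, some set of size bounded in terms of $d$ meets every member of probability at least $1/2$ (the net theorem, Haussler and Welzl 1987).

The letters $c,C$ denote positive constants that may change from line to line. We identify $\varphi$ with the vector $f=(\varphi(X_i)-\varphi_0(X_i))_{i\le n}$, write $|f|$ for its Euclidean norm and $P_f$ for the corresponding law of the sample, and set

$$\ell_i(u)=\log\frac{p(Y_i|\varphi_0(X_i)+u)}{p(Y_i|\varphi_0(X_i))},\qquad L(f)=\sum_i\ell_i(f_i).$$

These vectors form a class of VC-dimension at most $d$. This remains so if a nondecreasing map is applied to each coordinate.

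A *threshold* is a pair $z=(i,a)$ with $a\ne0$, and $f$ *passes* $z$ if $f_i/a\ge1$. For a finite class of VC-dimension at most $d$, the sets of passed thresholds also have VC-dimension at most $d$. We write $g\preceq f$ if each $g_i$ lies between $0$ and $f_i$. The *meet* $f\wedge g$ is the vector that passes exactly the thresholds passed by both.

The first lemma is a version of the maximal inequality of Newman and Wright (1982).

**Lemma 5.** *Under (B-I), if $g^1\preceq\dots\preceq g^m$, then $P_0(\max_kL(g^k)>t)\le e^{-t}$ for every real $t$.*

*Proof.* After reflecting some coordinates, all the vectors are nonnegative. The events $E_k=\{\max_{j\le k}L(g^j)>t\}$ are then increasing in the sample, and the laws $P_{g^k}$ increase stochastically with $k$. With $E_0=\emptyset$ and $g^0=0$,

$$e^tP_0(E_k\setminus E_{k-1})\le P_{g^k}(E_k)-P_{g^k}(E_{k-1})\le P_{g^k}(E_k)-P_{g^{k-1}}(E_{k-1}).$$

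Sum over $k$. □

Given a family $\mathcal H$ of sets, we call $\tau\subset D$ a *generator* of $D$ if $|\tau|\le d$ and every member containing $\tau$ contains $D$.

**Lemma 6.** *Let $\mathcal H$ be a family of subsets of a finite set $\Omega$, of VC-dimension at most $d$, whose members have at most $K$ points, $K\ge2$. To each $B\subset\Omega$ with $|B|<d$ one can attach a subfamily $\mathcal H(B)$ of at most $K^{C}$ members, $C=C(d)$, with the following property. If a subset $D$ of a member of $\mathcal H$ has no generator, then $D$ lies in a member of $\mathcal H(B)$ for some $B\subset D$ with $|B|<d$.*

*Proof.* Order $\mathcal H$ linearly. The *representative* of a trace on $Q$ is the first member having that trace. Let $Z(Q)$ be the union of $Q$ and all these representatives. A representative for $Q$ is also one for every larger set, so $Z$ is monotone. Also,

$$|Z(Q)|\le|Q|+K(|Q|+1)^d.\tag1$$

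Let $D$ be a nonempty subset of a member.

*Step 1. There is $T_0\subset D$ with $|T_0|\le k=k(d)$ and $D\subset Z(T_0)$.* We follow an argument of Moran and Yehudayoff (2016). For $Q\subset D$, let $\pi(Q)\subset Z(Q)$ be the first member containing $Q$. For any probability on $D$, the net theorem for the sets $D\setminus H$, $H\in\mathcal H$, gives a set $Q$ of bounded size such that $\pi(Q)$ has probability greater than $1/2$. By the minimax theorem, there is a random $Q$ of bounded size such that every $x\in D$ lies in $\pi(Q)$ with probability at least $1/2$. The net theorem for the dual family now gives boundedly many $Q$ whose sets $\pi(Q)$ cover $D$. Let $T_0$ be the union of these $Q$.

Put $r=k+d+2$, and let $\mathcal H(B)$ consist of the representatives of the traces on the iterate $Z^r(B)$. Its size is at most $K^C$ by (1). If $D\subset Z^r(B)$, then $D$ lies in a member of $\mathcal H(B)$. We therefore assume that $D\not\subset Z^r(B)$ for all $B\subset D$ with $|B|<d$, and find a generator.

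*Step 2. Every $T$ with $T_0\subset T\subset D$ and $|T|\le k+d+1$ has a generator.* Call $Q\subset T$ *closed* if $Z(Q)\cap T=Q$. Say that a subset of $T$ *spans* if the only closed set containing it is $T$. The representatives for a closed set $Q$ avoid $T\setminus Q$. Hence

$$\text{if }P\text{ is a trace on }W\subset T\text{ and }Q\text{ is closed, then }P\cap Q\text{ is a trace on }W.\tag2$$

If $B$ spans, iterating $Q\mapsto Z(Q)\cap T$ gives $T\subset Z^{|T|}(B)$, and so $D\subset Z^r(B)$. Thus no set of fewer than $d$ points spans.

Let $W$ be a minimal spanning set. For each $y\in W$, some closed set meets $W$ exactly in $W\setminus\{y\}$. Since $W$ is itself a trace on $W$, (2) shows that $W$ is shattered. Hence $|W|=d$.

Let $\deg Q$ be the number of members containing $Q$, and choose a spanning $d$-set $\tau$ of least degree. Suppose that some member contains $\tau$ and misses a point $x\in T$. Put $W=\tau\cup\{x\}$, so that $\deg W<\deg\tau$. We show by induction on $|P|$ that $W\setminus P$ is a trace on $W$ for every $P\subset W$. This is clear for $P=\emptyset$. Otherwise one of the following cases occurs.

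- For some $y\in P$, the set $W\setminus\{y\}$ does not span. It lies in a closed $Q\ne T$, and $y\notin Q$ because $W$ spans. Apply (2) to the trace $(W\setminus P)\cup\{y\}$.
- $P=\{y\}$ and $W\setminus\{y\}$ spans. Then $\deg(W\setminus\{y\})\ge\deg\tau>\deg W$, which gives the required trace.
- $P$ contains distinct $y,y'$ such that both $W\setminus\{y\}$ and $W\setminus\{y'\}$ span. The $(d-1)$-set $W\setminus\{y,y'\}$ lies in a closed $Q\ne T$, which can contain neither $y$ nor $y'$. Apply (2) to $(W\setminus P)\cup\{y,y'\}$.

So a set of $d+1$ points is shattered, which is impossible. Hence $\tau$ generates $T$.

*Step 3.* Choose $\tau\subset D$ of least degree among the subsets with at most $d$ points. For $x\in D$, the set $T=T_0\cup\tau\cup\{x\}$ has a generator $\tau'$, and

$$\deg\tau\le\deg\tau'=\deg T\le\deg(\tau\cup\{x\}).$$

Every member containing $\tau$ therefore contains $x$, and $\tau$ generates $D$. □

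The next lemma is the source of the exponent $\gamma_d$. Inequalities between vectors are coordinatewise.

**Lemma 7.** *Let $R\ge1$ and $\mathcal A\subset(0,C_0R]^d$. Suppose that $|a'|^2-|a|^2\le R$ whenever $a\le a'$ are in $\mathcal A$. Then $Q=\{(\lceil a_1\rceil,\dots,\lceil a_d\rceil):a\in\mathcal A\}$ has at most $CR^{2\gamma_d+1}$ elements, where $C=C(d,C_0)$.*

*Proof.* Remove the first and last points of $Q$ on each line parallel to $(1,\dots,1)$. This removes $O(R^{d-1})$ points; call the rest $Q'$. If $q\le q'$ are in $Q'$, there are $a,a'\in\mathcal A$ with $a\le q\le q'\le a'$. Hence $|q'|^2-|q|^2\le R$.

By symmetry it suffices to count the points of $Q'$ whose largest coordinate is $q_1$. Fix $q_2,\dots,q_d$, and let $s$ be the least value of $q_1$ among such points. The number of values of $q_1$ is at most

$$1+\sqrt{s^2+R}-s\le CR/(s+\sqrt R).$$

This settles $d=1$. For $d\ge3$, use $s\ge\max(q_2,\dots,q_d)$ to get the total $C\sum_{j\le CR}j^{d-2}R/j\le CR^{d-1}$.

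For $d=2$, let $\mu$ be the minimum of $\max(q_1,q_2)$ over $Q'$. Then $s\ge\mu$. A point with $q_1\ge q_2\ge\mu$ dominates a minimizer, so $2q_2^2\le2\mu^2+R$. Hence at most $\mu+\sqrt R$ values of $q_2$ occur, and the total is at most $CR$. □

**Proof of Theorems 1 and 2.** Parts (i)–(iii) are common to both theorems. Constants depend only on $d$ and $c_0$, and we may assume that $n$ is large. Put $\varepsilon=1/\log n$, and let $[f]$ be the vector obtained by clipping each coordinate of $f$ to $[-\varepsilon,\varepsilon]$.

**(i) Reduction to a finite class**

We describe a grid on the positive half of coordinate $i$. The negative half is treated by reflection. Let $p_u$ be the density of $Y_i$ when its parameter is shifted by $u$, and let $\bar P_u(y)$ be the corresponding probability of $[y,\infty)$. By (B-I),

$$\frac{p_u(y)}{p_v(y)}\le\frac{\bar P_u(y')}{\bar P_v(y')}\qquad(v\le u,\ y\le y',\ \bar P_v(y')>0).\tag3$$

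Choose $y_i^+$ with $P_0(Y_i>y_i^+)\le n^{-3}\le P_0(Y_i\ge y_i^+)$, and choose $y_i^-$ symmetrically.

The *inner* grid points are $\varepsilon\sqrt k/n$, $1\le k\le n^2$. Put $a_0=\varepsilon$. We choose *outer* points $a_1<\dots<a_q$ above $a_0$, with $q\le\log^5n$, such that on $\{Y_i\le y_i^+\}$

$$\ell_i(u)-\ell_i(a_k)\le\varepsilon^3\qquad(a_k\le u\le a_{k+1},\ 0\le k\le q),\tag4$$

where $a_{q+1}=\infty$ and $u$ ranges over the allowed shifts. Such points exist. For $u\ge0$ the function $\log\bar P_u(y_i^+)$ is nondecreasing, continuous by Scheffé's lemma, and takes values in $[-3\log n,0]$. Place a point each time it has increased by $\varepsilon^3$, and apply (3).

Round each coordinate of $f$ toward zero, to a grid point or to zero, and call the result $\bar f$. There are at most $n^C$ rounded vectors. Outside an event of probability $Cn^{-2}$, we have $Y_i\in[y_i^-,y_i^+]$ and $A(Y_i;\varphi_0(X_i))\le C\log n$ for all $i$. The inner spacing is at most $\varepsilon/n$, so (B-II) and (4) then give

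$$L(f)\le L(\bar f)+C+\varepsilon|[\bar f]|^2.$$

By (B-II), $Ee^{L(\bar f)/2}\le\exp(-c_0|[\bar f]|^2)$. For a large constant $C_1$, Markov's inequality and a union bound show that, outside an event of probability $n^{-2}$, the right side above is negative whenever $|[\bar f]|^2>C_1\log n$.

Let $F$ be the set of rounded vectors $f$ with $|[f]|^2\le C_1\log n$. For $t\ge0$, outside an event of probability $Cn^{-2}$,

$$\Lambda_n>t\quad\Longrightarrow\quad L(f)>t-C\ \text{ for some }f\in F.\tag5$$

**(ii) Monotone families and weights**

Call a set $\tau$ of at most $d$ grid thresholds *admissible* if they lie on distinct coordinates and some member of $F$ passes all of them. Take the meet of all such members, and reset its $i$th coordinate to $a$ for each $(i,a)\in\tau$. Denote the resulting vector by $g_\tau$. Then $g_\tau\preceq f$ for each $f\in F$ that passes $\tau$. For admissible $\tau,\tau'$,

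$$g_\tau\preceq g_{\tau'}\quad\text{if }\tau'\text{ is obtained by moving points of }\tau\text{ away from zero.}\tag6$$

Let $F^*$ consist of $0$, all $g_\tau$, and all $f\wedge f'$ with $f,f'\in F$. It has at most $n^C$ elements, and each of them satisfies $|[g]|^2\le C_1\log n$.

Suppose $|u|,|v|\le\varepsilon$, and put $\Delta=\ell_i(u)-\ell_i(v)$. The quantity $E[\Delta e^{\ell_i(v)}]$ is minus a Kullback–Leibler divergence, so (B-II) gives

$$E\Delta\le E[\Delta(1-e^{\ell_i(v)})]\le C|u-v||v|.$$

Also $|\Delta|\le A(Y_i;\varphi_0(X_i))|u-v|$. We bound the sum of the means by the Cauchy–Schwarz inequality, and the centered sum by Bernstein's inequality for subexponential variables. Outside an event of probability $n^{-2}$, this gives

$$L([f])-L([g])\le C\varepsilon^{-1}|[f]-[g]|\qquad\text{for all }f,g\in F^*.\tag7$$

Let $\mathcal G$ be the complement of all the exceptional events so far.

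Next we thin out the inner thresholds. Let $n^2\delta(f,g)$ be the number of inner thresholds passed by exactly one of $f$ and $g$. By the form of the grid,

$$|[f]-[g]|^2\le2\varepsilon^2\delta(f,g),\qquad|[f]|^2=\varepsilon^2\delta(f,0).$$

Put $J=\log^2n$. Keep each inner threshold independently with probability $J/n^2$, and give each kept threshold the weight $w_z=1/J$. By Chernoff's bound, the kept part of a fixed set of $n^2\delta$ thresholds has weight in $[\delta/2-1,2\delta+1]$, except with probability $2e^{-cJ}$. We fix, independently of the sample, an outcome for which this holds for all the sets defining $\delta(f,g)$ with $f,g\in F^*$, and for the set of inner thresholds of each coordinate. In particular, the inner weight of each coordinate is at most $5$.

Let $\Omega$ consist of the kept inner thresholds and all outer thresholds. Let $H_f$ be the set of points of $\Omega$ passed by $f$. A vector $f\in F$ has at most $C\log^3n$ coordinates of size at least $\varepsilon$, and $\delta(f,0)\le C\log^3n$. Hence

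$$|\Omega|\le n\log^6n,\qquad|H_f|\le K:=\log^9n\quad(f\in F).$$

To an outer threshold $z=(i,a_k)$ we give the random weight

$$w_z=\big(\ell_i(a_k)-\ell_i(a_{k-1})\big)_+\,\mathbf 1\{y_i^-\le Y_i\le y_i^+\}\in[0,1].$$

Write $w(D)=\sum_{z\in D}w_z$. The difference $L(f)-L([f])$ is the sum of the increments $\ell_i(a_k)-\ell_i(a_{k-1})$ over the outer thresholds passed by $f$. Together with (7), this shows that on $\mathcal G$

$$L(f)-L(g)\le C\{1+w(H_f\triangle H_g)\}\tag8$$

whenever $f,g\in F^*$ and $f$ passes every outer threshold passed by $g$.

**(iii) The sampling argument**

Given the sample, form $S\subset\Omega$ by including each $z$ independently with probability $w_z$. Put

$$\Pi(t)=\mathrm{Prob}\big(L(g_\tau)>t\text{ for some admissible }\tau\subset S\big),$$

where the probability is over both the sample and $S$. We prove that, for $t\ge0$,

$$\mathrm{Prob}(\Lambda_n>t)\le2\Pi(t-C)+n^{d-1}(\log n)^Ce^{-t}+Cn^{-2}.\tag9$$

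Apply Lemma 6 to $\mathcal H=\{H_f:f\in F\}$, and fix one vector realizing each member. Take a sample in $\mathcal G$ with $\Lambda_n>t$, and take $f$ as in (5). Let $S_f=S\cap H_f$, and let $\rho$ be the conditional probability that $S_f$ has no generator.

*Case $\rho>1/K$.* The families $\mathcal H(B)$ with $B\subset H_f$ have at most $K^C$ members in total. One of them, say $H_{f'}$, therefore contains $S_f$ with probability at least $K^{-C}$. That probability is at most $\exp\{-w(H_f\setminus H_{f'})\}$. Thus $w(H_f\setminus H_{f'})\le C\log K$, and (8) gives $L(f\wedge f')>t-C\log K$.

For each member $H_{f'}$ of any $\mathcal H(B)$, and each trace of $\mathcal H$ on $H_{f'}$, fix in advance a vector $f''\in F$ with that trace. The vectors $f''\wedge f'$ form a nonrandom list of length at most $n^{d-1}(\log n)^C$. One of them passes the same points of $\Omega$ as $f\wedge f'$, so by (8) its log likelihood ratio exceeds $t-C\log K$. Since $Ee^{L(g)}=1$ for each fixed $g$, this case has probability at most $n^{d-1}(\log n)^Ce^{-t}$.

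*Case $\rho\le1/K$.* Order the sets of thresholds by increasing cardinality, then by decreasing $\sum|a|$, and break ties in a fixed way. For $D\subset H_f$, let $\tau(D)$ be its first generator, if it has one. By minimality of its size, $\tau(D)$ is admissible. Put $V(D)=H_f\setminus H_{g_{\tau(D)}}$, and put $V(D)=\emptyset$ if there is no generator. We need two observations.

First, if $z\in D\setminus\tau(D)$, then $\tau(D\setminus\{z\})=\tau(D)$. Indeed, $\tau(D)$ generates $D\setminus\{z\}$, and every generator of $D\setminus\{z\}$ generates $D$.

Second, if $z\in V(D)$, then $\tau(D\cup\{z\})$ is undefined or differs from $\tau(D)$. In particular $z\notin D$. To see this, suppose that $\tau(D)$ generates $D\cup\{z\}$. Since $g_{\tau(D)}$ does not pass $z$, the threshold $z$ must lie beyond a point of $\tau(D)$ on the same coordinate. Replacing that point by $z$ gives an earlier generator.

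The event $z\in S_f$ is independent of $S_f\setminus\{z\}$. Conditionally on the sample, the two observations give

$$E\,w(V(S_f))\le\sum_{z\in H_f}w_z\,\mathrm{Prob}\big(z\in V(S_f\setminus\{z\})\big)=E\,\#\{z\in S_f:z\in V(S_f\setminus\{z\})\}\le d+K\rho\le d+1.$$

So, with conditional probability at least $3/4-1/K\ge1/2$, the generator $\tau=\tau(S_f)$ exists and $w(H_f\setminus H_{g_\tau})\le4(d+1)$. Then $L(g_\tau)>t-C$ by (8). This proves (9).

**(iv) Bound of $\Pi$ under Assumption (B)**

For $z=(i,a)$ put $m_z=E[w_ze^{\ell_i(a)}]$. Write a nonempty admissible set as $\tau'\cup\{(j,a)\}$. Fix $\tau'$, $j$ and the sign of $a$. By (6), the vectors $g_{\tau'\cup\{(j,a)\}}$ form a chain, and they agree on the coordinates of $\tau'$.

Condition on the observations at those coordinates, which determine the weights of $\tau'$, and apply Lemma 5 to the other observations. The probability that $\tau'\subset S$ and $L$ exceeds $t$ somewhere on the chain is at most $e^{-t}\prod_{z\in\tau'}m_z$. Hence

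$$\Pi(t)\le e^{-t}\Big\{1+2n\Big(1+\sum_{z\in\Omega}m_z\Big)^{d-1}\Big\}.\tag{10}$$

The inner thresholds contribute at most $5n$ to the sum. For an outer threshold $z=(i,a_k)$, the inequality $s\le2(1-e^{-s})$ on $[0,1]$ gives

$$m_z\le2\int_{y\le y_i^+}(p_{a_k}-p_{a_{k-1}})_+\,d\nu.$$

Two applications of (3) with $y'=y$ give

$$(p_{a_k}-p_{a_{k-1}})_+\le\frac{p_{a_k}}{\bar P_{a_k}}(\bar P_{a_k}-\bar P_{a_{k-1}})\le\frac{p_0}{\bar P_0}(\bar P_{a_k}-\bar P_{a_{k-1}}).$$

The sum over $k$ telescopes. Since $P_0(\bar P_0(Y_i)\le s)\le s$, the positive outer thresholds of coordinate $i$ contribute at most

$$2E\min\{1/\bar P_0(Y_i),n^3\}\le2(1+3\log n).$$

The negative ones are treated in the same way. Thus (10) gives $\Pi(t)\le Cn^d(\log n)^{d-1}e^{-t}$, and Theorem 1 follows from (9).

**(v) Bound of $\Pi$ for Gaussian noise**

By monotonicity we may assume $0\le x\le2\log n$. So we need $\Pi(t)$ only when $R=\sqrt{2t}$ is of order $\sqrt{\log n}$. In (i) we now take outer points with spacing $\varepsilon^4$, stopping at the first one beyond $\sqrt{6\log n}$. They satisfy (4), and there are at most $\log^5n$ of them.

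Let $b_z=\varepsilon^4$ for outer thresholds and $b_z=1/J$ for kept inner ones. On each coordinate these masses lie in $[-CR,CR]$, and every unit interval has mass at most $7$.

Under $P_{g_\tau}$, write $Y_i=\varphi_0(X_i)+(g_\tau)_i+\xi_i$, with $\xi$ standard normal. Since $(g_\tau)_i=a$ for $z=(i,a)\in\tau$, we have $w_z\le b_z(1+|\xi_i|)$ for these $z$. Let $r=|g_\tau|$, which we may assume positive, and put

$$\zeta=\langle g_\tau,\xi\rangle/r,\qquad s_0=t/r-r/2.$$

Then $L(g_\tau)=t+r(\zeta-s_0)$, and $E[\prod_{z\in\tau}w_z\mid\zeta]\le C(1+|\zeta|)^d\prod_{z\in\tau}b_z$. Let $\phi$ be the standard normal density. Changing measure back to $P_0$ gives

$$\mathrm{Prob}(\tau\subset S,\ L(g_\tau)>t)\le Ce^{-t}\prod_{z\in\tau}b_z\int_0^\infty(1+|s_0|+s)^d\phi(s_0+s)e^{-rs}\,ds.$$

Now $\phi(s_0+s)e^{-rs}\le\phi(s_0)e^{-(s_0+r)s}$, while $s_0+r\ge R$ and $|s_0|\ge|r-R|/2$. Therefore

$$\mathrm{Prob}(\tau\subset S,\ L(g_\tau)>t)\le\frac{Ce^{-t}}R\,\exp\big(-\big||g_\tau|-R\big|\big)\prod_{z\in\tau}b_z.\tag{11}$$

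The sets with $|\tau|<d$ contribute at most $C(nR)^{d-1}e^{-t}$. For $|\tau|=d$, fix the coordinates and signs, in one of at most $(2n)^d$ ways, and identify $\tau$ with the vector $a\in(0,CR]^d$ of its absolute values. For $j\in\mathbb Z$, let $\mathcal A_j$ be the set of admissible $a$ with

$$jR\le|g_a|^2-R^2<(j+1)R.$$

If $a\le a'$ are in $\mathcal A_j$, then (6) gives $|a'|^2-|a|^2\le|g_{a'}|^2-|g_a|^2\le R$. By Lemma 7, the sum of $\prod b_z$ over $\mathcal A_j$ is at most $CR^{2\gamma_d+1}$.

On $\mathcal A_j$ we also have $(1+||g_a|-R|)^2\ge|j|-1$, so the exponential factors in (11) are summable over $j$. We obtain

$$\Pi(t)\le Cn^dR^{2\gamma_d}e^{-t}\le Cn^d(\log n)^{\gamma_d}e^{-t}.$$

With (9), this proves Theorem 2. □

**Proof of Theorem 3.** Take $\varphi_0=u_0=0$ for the two location models. For the exponential distribution, use the rate as parameter and take $u_0=1$; then (B-I) holds for the response $-Y$. Let $\ell(u)$ be the log likelihood ratio of one observation, and let $M^+=\sup_{u\ge u_0}\ell(u)$.

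| Model | $M^+$ | $\alpha$ | $u_h$ |
|---|---|---|---|
| Gaussian | $Y_+^2/2$ | $1/2$ | $\sqrt{2h}$ |
| Laplace | $Y_+$ | $1$ | $h$ |
| Exponential | $(Y-1-\log Y)\mathbf 1\{Y<1\}$ | $1$ | $e^h$ |

In each case $P_{u_0}(M^+>s)\le e^{-s}$, and $M^+$ has density at least $cs^{\alpha-1}e^{-s}$ for large $s$. Also, $\ell(u_h)/h\to1$ in probability under $P_{u_h}$ as $h\to\infty$.

**(i) The class**

We first construct a class for a given $n$. Put $m=\lfloor n/(d+1)\rfloor$, and label $(d+1)m$ design points by $\{1,\dots,d+1\}\times\mathbb Z_m$. A *block* is a set $\{(j,x_j):1\le j\le d+1\}$ with $\sum_jx_j=0$. There are $m^d$ blocks, and any $d$ points lie in at most one.

Fix $b>u_0$. The class consists of $\varphi_0$ and all functions that equal $u_0$ outside some block, take any values at least $u_0$ at its first $d$ points, and take the value $b$ at its last point.

Suppose that $d+1$ point–height pairs were shattered. Their heights would exceed $u_0$, their points would form a block, and the last height would be at most $b$. A subgraph containing the first $d$ pairs comes from that same block, so it also contains the last pair. This contradiction shows that the VC-dimension is at most $d$.

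The maximum log likelihood ratio on a block is $M_1^++\dots+M_d^++\ell(b)$, a sum of independent terms. Put $t_n=d\log n+\gamma\log\log n$ and $t=t_n-x$. Below, $x$ is fixed, $n$ is large, and the constants do not depend on $x$.

**(ii) The cases with $\gamma=\alpha d-1$**

These are all cases except Gaussian noise with $d=1$. Put $h=t_n/(d+1)$, $b=u_h$ and $h'=(1+\frac1{2d})h$. For a block $B$, let $E_B$ be the event that its $d+1$ terms are at most $h'$ and their sum lies in $(t,t+1]$.

Restrict $\ell(b),M_1^+,\dots,M_{d-1}^+$ to lie within $h/(4d^2)$ of $h$. The condition on the sum then puts $M_d^+$ in a unit interval inside $[h/2,h']$. Integrating the densities gives

$$P_0(E_B)\ge ch^{d(\alpha-1)}h^{d-1}e^{-t}\,E_{u_0}\big[e^{\ell(b)};\,|\ell(b)-h|\le h/(4d^2)\big]\ge ch^{\alpha d-1}e^{-t}.$$

So $N=\sum_B\mathbf 1_{E_B}$ has $EN\ge ce^x$.

Disjoint blocks give independent events. For $1\le k\le d-1$, at most $Cm^{d-k}$ blocks $B'$ share exactly $k$ points with $B$. We have $Ee^{\ell(b)}=1$ and $E[e^{M^+};M^+\le h']\le1+h'$. Markov's inequality for the unshared terms gives

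$$P_0(E_{B'}\mid E_B)\le(1+h')^de^{-t+kh'}=n^{-d+k\frac{2d+1}{2d+2}+o(1)}.$$

The sum of these bounds over $B'$ tends to zero. Hence $\operatorname{Var}N\le(1+o(1))EN$, and Chebyshev's inequality gives $P_0(N=0)\le Ce^{-x}$.

**(iii) Gaussian noise with $d=1$**

Take $b=\sqrt{2t_n}$. If the first observation of a block is $y\in[0,\sqrt b]$, its statistic exceeds $t$ as soon as the second observation exceeds $b-(x+y^2/2)/b$. By the normal tail estimate, this has probability at least $cb^{-1}e^{-t+y^2/2}$. Integrating against $\phi(y)\,dy$, each block succeeds with probability at least $cb^{-1/2}e^{-t}\ge ce^x/n$. The $m$ blocks are disjoint, so all of them fail with probability at most $\exp(-ce^x)$.

Finally, place the construction for sample size $2^k$ on the integers in $(2^k,2^{k+1}]$, extend its functions by $u_0$, and take the union over large $k$. The argument in (i) still bounds the VC-dimension by $d$. The first $n$ integers contain a complete copy with $2^k\ge n/4$, and $t_n-t_{2^k}=O(1)$. □

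For Theorem 4 we bound a truncated form of the integral of Shtarkov (1987). Chardon et al. (2026) use the corresponding sum for linear logistic regression. The counting step below is the generalization of Sauer's lemma by Haussler and Long (1995).

**Lemma 8.** *Suppose that $p(y|u)$ is unimodal in $u$ and $\dim_{VC}\mathcal F\le d$. If Borel sets $I_i$ satisfy $\int_{I_i}\sup_up(y|u)\,d\nu\le s$, then*

$$E[e^{\Lambda_n};\ Y_i\in I_i\text{ for all }i]\le(1+ns)^d.$$

*Proof.* By monotone convergence we may take the class finite. For coordinate $i$, list its values in increasing order, with densities $p_1,\dots,p_q$. Construct a Markov chain $Z_1,\dots,Z_q$ with these marginals, coupling consecutive variables maximally. Put a *cut* at the $j$th value if $Z_j\ne Z_{j-1}$ and $Z_j\in I_i$. By unimodality, the expected number of cuts is

$$\sum_j\int_{I_i}(p_j-p_{j-1})_+\,d\nu\le s.$$

Doing this independently for each coordinate defines random vectors $Z(f)\sim P_f$. Partition $\prod_iI_i$ into sets $E_f$ on which $f$ maximizes the likelihood. The expectation in the lemma equals

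$$\sum_fP_f(E_f)=E\,\#\{f:Z(f)\in E_f\}.$$

Two vectors counted here have different values of $Z(f)$, both in $\prod_iI_i$, so a cut separates them. The count is therefore at most the number of shattered sets of cuts. Such a set has at most $d$ elements, on distinct coordinates. By independence, the expected number of them is at most $\sum_{k\le d}\binom nks^k\le(1+ns)^d$. □

**Proof of Theorem 4.** Let $I_i$ be the set where $M\le h$, with $u_0=\varphi_0(X_i)$. Lemma 8 and Markov's inequality give

$$\mathrm{Prob}(\Lambda_n>t)\le nG(h)+e^{-t}\Big(1+n+n\int_0^he^vG(v)\,dv\Big)^d.\tag{12}$$

(a) Take $0<\theta'<\min\{\theta,1\}$, so that $G(v)\le Ce^{-\theta'v}$, and put $h=(1+\eta)(\log n)/\theta'$ with $\eta>0$. The first term of (12) is at most $Cn^{-\eta}$. The bracket is at most $Cn^{1+(1+\eta)(1/\theta'-1)}$, and this exponent can be made arbitrarily close to $\kappa$.

(b) Use the class of functions that differ from $\varphi_0$ at no more than $d$ points. Its VC-dimension is at most $d$, because on $d+1$ points the pattern opposite to that of $\varphi_0$ cannot occur.

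Suppose $\theta\le1$, and take $\theta'>\theta$. There are $t_k\to\infty$ and $u_k\in U_0$ with $P_{u_k}(M>t_k)\ge e^{-\theta't_k}$. Use $n_k=\lceil t_ke^{\theta't_k}\rceil$ distinct design points at which $\varphi_0=u_k$. With probability tending to one, at least $d$ observations have $M>t_k$. Then $\Lambda_{n_k}>dt_k\sim(d/\theta')\log n_k$.

Suppose $\theta>1$. Choose $u_0\in U_0$ and $u_1\in U$ with different laws. Their divergence $D=E_{u_1}\ell(u_1)$ is positive, and it is finite because $\theta>1$. As in Erdős and Rényi (1970), we use groups of logarithmic size. Put $\varphi_0=u_0$ and repeat each design point $r=\lfloor\log n/(D+2\eta)\rfloor$ times. By a change of measure and the law of large numbers, a group has log likelihood ratio above $r(D-\eta)$ with probability at least $\frac12e^{-r(D+\eta)}$. There are $\lfloor n/r\rfloor$ independent groups, so with probability tending to one at least $d$ of them do so. Taking $\eta$ small proves (b).

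(c) We need two consequences of Assumption (A). Condition (A-I) there gives a supporting line to $\log p(y|u)$ at every $u$, so this function is concave. Writing now $\ell(v)=\log\{p(Y|u_0+v)/p(Y|u_0)\}$, either version of condition (A-II) gives

$$\ell(v)\le|A_2||v|-c|v|^\beta,\qquad\beta>1,\qquad\sup_{u_0\in U_0}E_{u_0}|A_2|<\infty.$$

The hypotheses of the theorem follow.

Let $t\ge1$. Outside an event of probability $Ce^{-t}$ we have $|A_2|\le e^t$, and then $\ell(v)>t$ forces $e^{-t}\le|v|\le e^{Ct}$. Cover this range by a geometric grid of ratio $1+1/t$, which has $O(t^2)$ points. Rounding $v$ toward zero gives, by concavity, a grid point $v'$ with $\ell(v')>t-1$. Each grid point does this with probability at most $e^{1-t}$. Hence $G(t)\le Ct^2e^{-t}$, and $\kappa=1$. With $h=2\log n$, (12) becomes

$$\mathrm{Prob}(\Lambda_n>t)\le Cn^{-1}\log^2n+Cn^d(\log n)^{3d}e^{-t},$$

which completes the proof. □

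## References

Assouad, P. (1983). Densité et dimension. *Annales de l'Institut Fourier 33*(3), 233–282.

Chardon, H., R. Pathak, and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Clarkson, K. L. and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry 4*, 387–421.

Erdős, P. and A. Rényi (1970). On a new law of large numbers. *Journal d'Analyse Mathématique 23*, 103–111.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *The Annals of Statistics 31*(3), 833–851.

Fukumizu, K. and K. Hagiwara (2003). A general upper bound of likelihood ratio for regression. Manuscript, July 4, 2003.

Gärtner, B. and E. Welzl (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry 25*, 569–590.

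Hagiwara, K., T. Hayasaka, N. Toda, S. Usui, and K. Kuno (2001). Upper bound of the expected training error of neural network regression for a Gaussian noise sequence. *Neural Networks 14*(10), 1419–1429.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, pp. 807–810.

Haussler, D. and P. M. Long (1995). A generalization of Sauer's lemma. *Journal of Combinatorial Theory, Series A 71*, 219–240.

Haussler, D. and E. Welzl (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry 2*, 127–151.

Helmbold, D., R. Sloan, and M. K. Warmuth (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning 5*, 165–196.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

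Moran, S. and A. Yehudayoff (2016). Sample compression schemes for VC classes. *Journal of the ACM 63*(3), Article 21.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Newman, C. M. and A. L. Wright (1982). Associated random variables and martingale inequalities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 59*, 361–371.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission 23*(3), 175–186.
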